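# The Optimal Polynomial-Time Competitive Ratio for Online Placement of Tree Applications with Bounded Junction Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge computing system must assign the components of each arriving application to machines without knowing what will arrive later. Wang, Zafer and Leung modeled this task as the online cycle-free placement of application trees onto a physical tree, with the goal of minimizing the maximum node or link load. Their algorithm is $O(\log^{1+H}N)$-competitive, where $N$ is the number of physical nodes and $H$ bounds the number of unplaced junction nodes on a root-to-leaf path. They asked what the best achievable ratio is. We determine it for every fixed $H$, including its leading constant, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $R$ be the number of node and link resources, and define $\lambda_0=\ln 2$ and $\lambda_H=\ln(1+\lambda_{H-1})$. We give a deterministic polynomial-time algorithm with ratio $(1+o(1))\ln R/\lambda_H$. Under the same assumption, no randomized polynomial-time algorithm has a smaller leading constant. With unlimited computation, the optimal constant is $1/\ln2$ for every $H$. Each junction level therefore adds about $\frac12\ln R$ to the ratio, and this loss is entirely computational.

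## I. Introduction

Applications in edge computing consist of communicating components that may run in a core cloud, in intermediate clouds, or close to the user. The machines near the edge are small, so their loads have to be balanced. An operator faces two limits when doing so: future applications are unknown, and each decision must be computed quickly. This paper determines the combined cost of the two limits in the model of Wang, Zafer and Leung [1].

### A. Motivating Example

Consider a video analytics service. With one camera, its processing stages form a chain, which can be placed optimally by dynamic programming [1]. With many cameras, the chains meet at aggregators, which may themselves feed higher aggregators. These branching components are called *junction nodes*. The location of a junction node restricts everything below it, so one decision affects many loads together.

The guarantee in [1] loses a factor of $\log N$ for every level of junction nodes whose locations are not given. For three levels of aggregation it is $O(\log^4N)$. We show that the best polynomial-time ratio for three levels is asymptotically $2.83\ldots\times\ln N$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

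### B. Related Work

Online load balancing of indivisible jobs has ratio $\Theta(\log N)$. The lower bound is due to Azar, Naor and Rom [2]. Aspnes et al. [3] obtained the upper bound for unrelated machines and routing through an exponential potential, and Caragiannis [4] improved the constant for unrelated machines.

For application trees of depth $D$ on general networks, Bansal, Lee, Nagarajan and Zafer [5] gave an $O(D^2\log(ND))$-approximation in time $N^{O(D)}$. Their online algorithm loses a further logarithmic factor. The algorithm of [1] is $O(\log^{1+H}N)$-competitive and runs in polynomial time for fixed $H$. Section VI of [1] asks whether these bounds can be improved.

The closest techniques come from the offline shortest path problem with vector costs. For series-parallel graphs of order $h$ with $R$ cost coordinates, Li, Xu and Zhang [6] gave an $O(h\log R)$-approximation for the maximum cost. Makarychev, Ovsiankin and Tani [7] bounded the $\ell_p$ ratio by higher-order Bell numbers. The generating functions of these numbers are the iterated exponentials used below.

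Carlson, Makarychev and Mosenzon [8] showed that those $\ell_p$ bounds are tight for fixed $p$ and $h$. They also proved $\tilde\Omega(\log^2n)$ hardness for the maximum cost, using $n$-vertex graphs of growing order. Offline hardness cannot give our bound, because for fixed $H$ the offline placement problem has an $o(\log R)$-approximation (Section VI).

A precedent for online lower bounds that rest on complexity assumptions is the result of Feige and Korman for online set cover [9].

### C. Our Approach

The algorithm uses a linear program (LP) in the style of [5], with the chain dynamic program of [1] at its lowest level. As in [6], [7], we bound moments of the rounded load level by level. Each junction level applies the map $s\mapsto e^s-1$ to the bound. We combine this with the potential of [3], and we adjust the estimate of the optimum in a way that preserves the leading constant.

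Most of the work is in the lower bound. It uses a multi-prover check in the spirit of Feige [10], composed recursively as in [8], [11]. Two further ingredients are needed.

First, components sent to different physical subtrees never share a resource, so a placement can try to avoid collisions by using the subtrees unevenly. We prove a soundness inequality for arbitrary bounded weights, which shows that this does not help. Second, we construct an oblivious arrival sequence that turns an exponential moment into maximum load with no loss in the constant.

### D. Main Results

Define
$$g_0(\lambda)=e^\lambda-1,\qquad g_h(\lambda)=e^{g_{h-1}(\lambda)}-1 .$$
Each $g_h$ is convex and increasing, with $g_h(0)=0$ and $g_h\ge g_{h-1}$. The number $\lambda_H$ from the abstract solves $g_H(\lambda_H)=1$. Put $c_H=1/\lambda_H$.

| $H$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $c_H$ | 1.443 | 1.899 | 2.364 | 2.835 | 3.309 |

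The differences $c_H-c_{H-1}$ are smaller than $1/2$ and tend to $1/2$. With $K$ resource types per node, we have $\ln R=\ln(NK)+O(1)$.

**Theorem 1.** *Fix $H\ge0$. Consider the online cycle-free placement of tree applications that never depart and that have at most $H$ unplaced junction nodes on each root-to-leaf path.*

1. *There is a deterministic polynomial-time algorithm with competitive ratio*
$$c_H\big(\ln R+O(\sqrt{\ln R}\,\ln\ln R)\big).$$
2. *Let $c<c_H$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm is $(c\ln R)$-competitive for all large $R$. This holds with zero link costs, in each of two cases: (a) $K=1$; (b) the physical graph is a fixed tree of depth $H+1$, depending only on $H$ and $c$, and $K$ grows.*
3. *Without a limit on running time, the optimal coefficient of $\ln R$ is $c_0$, for both deterministic and randomized algorithms.*

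If we require both $K=1$ and physical depth $H+1$, the lower bound holds with $c_{H-1}$ in place of $c_H$ (Corollary 1). For trees of fixed depth $D$ on arbitrary networks, without the cycle-free restriction, the optimal constant is $c_D$ under the same assumption (Corollary 2).

Section II gives the model. Sections III and IV present the algorithm, and Section V proves the lower bound. Section VI discusses consequences, and Section VII concludes.

## II. Problem Formulation

### A. Definitions

**Physical Graph:** The physical graph is a rooted tree with $N$ nodes, each having $K$ resource types. A *resource* is a node–type pair, a link, or the dummy link at a node, which charges for placing adjacent components together. Thus $R=NK+2N-1$.

**Application Graph:** An application is a rooted tree with $V$ nodes. A *junction node* is a node with at least two children. Some nodes may come with given placements.

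**Costs:** Placing application node $v$ on physical node $n$ adds $d_{v\to n,k}$ to resource $(n,k)$. An application edge $e$ adds $b_{e\to l}$ to each link $l$ between the hosts of its endpoints. Costs are arbitrary nonnegative rationals, or $\infty$ for forbidden assignments.

**Mapping:** A placement is *cycle-free* if each child is placed on its parent's host or on a descendant of that host. All placements are cycle-free unless stated otherwise. We denote the load vector of a placement by $z$, and write $z\le J$ when every coordinate is at most $J$.

**Branches:** Once some nodes are placed, each connected component of the unplaced nodes, together with its incident edges, is a *branch*. The rest of the application contributes a *fixed load*. Different branches can be placed independently. The *height* of a branch is the largest number of junction nodes on a downward path within it.

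### B. Objective Function

Applications are placed irrevocably on arrival, and their loads add up. The objective is the maximum load over all resources. Its offline optimum is $\mathrm{OPT}$, which we assume to be finite.

An algorithm is $\rho$-competitive if its expected objective is at most $\rho\cdot\mathrm{OPT}$ on every sequence fixed in advance. It runs in polynomial time if each decision takes time polynomial in the input seen so far.

We split each application into its fixed load and its branches, and call these parts *requests*. This does not change $\mathrm{OPT}$, and every branch has height at most $H$.

## III. Basic Assignment Unit: Placement of a Single Branch

In this section, costs are scaled so that we compete with placements satisfying $z\le1$.

### A. Fractional Placements

We define fractional placements and their *mean* load vectors $\mu$ recursively.

*Height zero.* The branch is a chain. Append its placed neighbors, if any, as pinned nodes of zero cost. A placement divides the chain into consecutive blocks on successively deeper hosts. As in [1], we build an auxiliary acyclic graph in which vertex $(i,n)$ means that a block on host $n$ ends with chain node $i$.

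There is an arc from $(i,n)$ to $(j,n')$ whenever $j>i$ and $n'$ is a proper descendant of $n$. It carries the load of edge $(i,i+1)$ and of the block $i+1,\dots,j$ on $n'$. Source arcs represent the first block, and vertices at the end of the chain lead to a sink. Delete every arc that misplaces a pinned node or has a load coordinate above 1.

The arcs of a path use disjoint sets of resources. Hence source–sink paths correspond exactly to placements with $z\le1$. A fractional placement is a unit flow, and its mean is the flow-weighted sum of the arc loads.

*Height $h\ge1$.* Let $v$ be the topmost junction node. Placing $v$ on an admissible host $n$ produces a fixed load $f^n$ and branches of height at most $h-1$. A fractional placement consists of a probability distribution $(\xi_n)$ on hosts and, for each $n$ in its support, fractional placements of these branches. Their means $\mu^{n,1},\mu^{n,2},\dots$ must satisfy
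$$\mu^n:=f^n+\sum_i\mu^{n,i}\le1. \tag{1}$$
The overall mean is $\mu=\sum_n\xi_n\mu^n$.

Multiplying every variable and constraint below the choice $n$ by $\xi_n$ makes the system linear. The resulting LP has size $N^H\,\mathrm{poly}(V,N,K)$. Every placement with $z\le1$ is a feasible solution with mean $z$.

### B. Rounding

To round a solution, choose the host of $v$ according to $\xi$, and then round the resulting branches independently. At height zero, sample from a decomposition of the flow into polynomially many paths. Let $Z$ be the resulting load vector.

**Proposition 1 (Exponential Moment).** *For a branch of height at most $h$, every resource $r$ and every $\lambda>0$,*
$$\mathbb E\,e^{\lambda Z_r}\le1+g_h(\lambda)\mu_r .$$

*Proof.* We use $e^{st}\le1+(e^s-1)t$ for $t\in[0,1]$. At height zero, $Z_r\in[0,1]$ and $\mathbb EZ_r=\mu_r$, which gives the claim.

At larger heights, put $s=g_{h-1}(\lambda)\ge\lambda$. Independence, induction and (1) give
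$$\mathbb E[e^{\lambda Z_r}\mid n]\le e^{\lambda f^n_r}\prod_i(1+s\mu_r^{n,i})\le e^{s\mu_r^n}\le1+g_h(\lambda)\mu^n_r .$$
Averaging over $n$ completes the proof. ∎

**Proposition 2 (Weighted Placement).** *Given a request, weights $w\ge0$ and numbers $\lambda,J>0$, a deterministic polynomial-time procedure either correctly reports that no placement has load at most $J$, or returns a placement $z$ such that*
$$\sum_rw_r\big(e^{\lambda z_r/J}-1\big)\le\kappa\sum_r w_r z_r^*/J \tag{2}$$
*for every placement $z^*\le J$, where $\kappa=g_H(\lambda)$.*

*Proof.* Scale costs by $1/J$. For a fixed load, the claim follows from convexity. For a branch, minimize $\sum_rw_r\mu_r$ over the LP, and report failure if the LP is infeasible. By Proposition 1, the rounding satisfies (2) in expectation.

The rounding makes polynomially many choices, each from an explicit list. Given some of these choices, $\mathbb Ee^{\lambda Z_r}$ is computed by taking sums and products up the recursion. We can therefore fix the choices from the top down without increasing the expected left side of (2). ∎

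## IV. Online Placement Algorithm

### A. Algorithm Design

Let $p$ be the current load vector and $J$ an estimate of $\mathrm{OPT}$. For parameters $\lambda>0$ and $0<\varepsilon<1$, define
$$\Phi_J(p)=\frac1R\sum_re^{\lambda p_r/J},\qquad \Gamma=\varepsilon^{-1-1/\varepsilon}.$$
The usual doubling method discards past loads whenever $J$ changes, and thereby loses a constant factor. We keep all loads and raise $J$ slowly.

To initialize, compute by dynamic programming the minimum of $\sum_rz_r$ for each request. As long as this minimum is zero, use a placement of zero load. When it is first positive, set $J$ to the minimum divided by $R$. Then $J\le\mathrm{OPT}$.

**Algorithm 1** (placement of one request)

1. Call the procedure of Proposition 2 with $w_r=e^{\lambda p_r/J}$.
2. If it returns $z$ with $\Phi_J(p+z)\le\Gamma$, adopt this placement and set $p\leftarrow p+z$.
3. Otherwise, set $J\leftarrow(1+\varepsilon)J$ and return to Step 1.

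### B. Complexity and Competitive Ratio

**Proposition 3 (Competitive Ratio).** *If the procedure satisfies (2) with $\kappa\le1-\varepsilon$, then Algorithm 1 has ratio at most $(1+\varepsilon)\ln(R\Gamma)/\lambda$.*

*Proof.* The algorithm maintains $\Phi_J(p)\le\Gamma$. When $J$ is raised, Jensen's inequality gives
$$\Phi_{(1+\varepsilon)J}(p)\le\Phi_J(p)^{1/(1+\varepsilon)}\le\varepsilon\Gamma .$$
The initial potential is $1\le\varepsilon\Gamma$. Thus every value of $J$ starts with potential at most $\varepsilon\Gamma$.

Suppose $J\ge\mathrm{OPT}$. The procedure then never reports failure. Let $p^0\le\dots\le p^m$ be the successive loads under this value of $J$, where the last one may be tentative. Let $z^{*i}$ be the load of the corresponding $i$th request in an offline optimum. Since $\sum_iz^{*i}\le J$, inequality (2) gives
$$\Phi_J(p^m)-\Phi_J(p^0)\le\frac{1-\varepsilon}{R}\sum_r\sum_ie^{\lambda p_r^{i-1}/J}\frac{z_r^{*i}}J\le(1-\varepsilon)\Phi_J(p^m).$$
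Hence $\Phi_J(p^m)\le\Gamma$, and $J$ is not raised again. We conclude that $J\le(1+\varepsilon)\mathrm{OPT}$ at all times. Finally, $\Phi_J(p)\le\Gamma$ implies $p_r\le J\ln(R\Gamma)/\lambda$. ∎

Take $\lambda=(1-\varepsilon)\lambda_H$, so that $g_H(\lambda)\le1-\varepsilon$ by convexity. Choosing $\varepsilon=\min\{1/2,(\ln R)^{-1/2}\}$ gives the ratio in part 1 of Theorem 1. The number of increases of $J$ is polynomial in the input length.

Exact exponentials are not needed. It suffices to compute the $i$th request's potentials with total error at most $1/(2i^2)$ and to use $\Gamma=(4/\varepsilon)^{1+1/\varepsilon}$. The same proof then applies.

With unlimited time, we can minimize the left side of (2) over all placements. This achieves $\kappa=g_0(\lambda)$ at any height, and proves the upper bound in part 3.

## V. Hardness Result

We use the following consequence of the PCP theorem [12] and parallel repetition [13].

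*For every $\eta>0$, there are integers $L,L'$ and a polynomial-time map from 3-CNF formulas $\varphi$ to bipartite graphs $(\mathcal X,\mathcal Y,\mathcal E)$ with a function $\rho_e:\mathbb Z_L\to[L']$ on each edge. A labeling $\chi$ satisfies $e=(x,y)$ if $\rho_e(\chi(x))=\chi(y)$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\eta$ fraction of them.*

A random $x$ or $y$ always means an endpoint of a uniformly random edge. "Constant" means independent of $\varphi$.

### A. A Single Level

Call the pairs $(x,\ell)\in\mathcal X\times\mathbb Z_L$ *literals*. A *check* is a random list of at most $LL'$ literals, with repetitions kept. To generate it, choose a random $y$. Then, independently for each $\sigma\in[L']$, choose a uniformly random edge $e=(x,y)$ at $y$ and list all $(x,\ell)$ with $\rho_e(\ell)=\sigma$.

If $\chi$ satisfies all edges, every check contains exactly one literal with $\ell=\chi(x)$, namely the one listed for $\sigma=\chi(y)$. In the unsatisfiable case, a check behaves more like a Poisson sample. The next proposition makes this precise: its bound is the tangent to $e^\mu$ at $\mu=s$, up to a small error.

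**Proposition 4 (Weighted Soundness).** *For all $s,B,\delta>0$, there is $\eta>0$ with the following property. Suppose no labeling satisfies more than an $\eta$ fraction of the edges. For any weights $a_{x,\ell}\in[0,B]$, let $\mu=\mathbb E_x\sum_\ell a_{x,\ell}$. Then*
$$\mathbb E\prod_{(x,\ell)\in\mathrm{check}}(1+a_{x,\ell})\ \ge\ e^s(1-s+\mu)-\delta(1+\mu). \tag{3}$$

*Proof.* See the Appendix. ∎

### B. Multiple Levels

A *gadget of height $h$* consists of an application tree $T$ and a physical tree $P$, both having all leaves at depth $h$. For each leaf $n$ of $P$, it also specifies a distribution of *probes*, which are multisets of leaves of $T$.

A *level placement* is a cycle-free placement that preserves depth. Given a level placement, let $Z_n$ be the number of members of a random probe for $n$ that are placed on $n$.

**Proposition 5 (Gadget).** *Fix $h\ge0$, $\lambda>0$ and $0<g<g_h(\lambda)$. From $\varphi$, one can construct a gadget of height $h$ and sample its probes in polynomial time. The tree $P$ does not depend on $\varphi$, and probe sizes are bounded by a constant $Q\geq1$. Moreover:*

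1. *If $\varphi$ is satisfiable, some level placement has $Z_n=1$ for every leaf $n$ and every probe.*
2. *Otherwise, every level placement has $\mathbb E_n\mathbb E\,e^{\lambda Z_n}\ge1+g$, where $n$ is a uniformly random leaf.*

*Proof.* For $h=0$, both trees are single nodes, and the probe consists of the application node. Then $Z_n=1$, and both conclusions hold regardless of $\varphi$.

For $h\ge1$, choose $0<s<g_{h-1}(\lambda)$ and $0<\delta<1$ with
$$e^s-\delta(1+s)\ge1+g .$$
Let $(T',P')$ be the gadget for $h-1$ and $s$, with probe bound $Q'$. Apply Proposition 4 with $B=e^{\lambda Q'}$, and build the labeling instance for the resulting $\eta$.

Below the root of $T$, attach a copy $T_{x,t}$ of $T'$ for each $(x,t)\in\mathcal X\times\mathbb Z_L$. Below the root of $P$, attach a copy $P_i$ of $P'$ for each $i\in\mathbb Z_L$. Write the leaves of $P$ as $(i,n)$. To generate a probe for $(i,n)$, first draw a check. For each listed literal $(x,\ell)$, draw an independent probe for $n$ inside $T_{x,\ell-i}$. The probe is the multiset union of these, so its size is at most $LL'Q'$.

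Suppose $\chi$ satisfies all edges. Send $T_{x,t}$ to $P_{\chi(x)-t}$, and place it there by induction. Then $T_{x,\ell-i}$ lies in $P_i$ exactly when $\ell=\chi(x)$. This holds for exactly one listed literal, so $Z_{(i,n)}=1$.

Now suppose $\varphi$ is unsatisfiable, and fix a level placement. It sends each $T_{x,t}$ into a single $P_i$. If $T_{x,\ell-i}$ lies in $P_i$, let $a^{i,n}_{x,\ell}=\mathbb Ee^{\lambda Z_n}-1$, computed for the placement of that copy. Otherwise, let $a^{i,n}_{x,\ell}=0$. These weights lie in $[0,B]$, and independence gives
$$\mathbb E\,e^{\lambda Z_{(i,n)}}=\mathbb E\prod_{(x,\ell)\in\mathrm{check}}\big(1+a^{i,n}_{x,\ell}\big).$$

For fixed $x$, each of the $L$ copies $T_{x,t}$ contributes to exactly one pair $(i,\ell)$. By induction, its contribution averaged over $n$ is at least $s$. Hence
$$\frac1L\sum_i\mathbb E_n\,\mathbb E_x\sum_\ell a^{i,n}_{x,\ell}\ge s .$$
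The right side of (3) is affine and increasing in $\mu$. Averaging (3) over $(i,n)$ therefore gives at least $e^s-\delta(1+s)\ge1+g$. ∎

### C. The Arrival Sequence

Fix $0<c<c_H$. Choose $\lambda>\lambda_H$ and $\varepsilon>0$ with
$$c\lambda(1+2\varepsilon)<1. \tag{4}$$
Since $g_H(\lambda)>1$, Proposition 5 supplies a gadget $(T,P)$ of height $H$ with some $g>1$. Let $V=|T|$ and $B=e^{\lambda Q}$. Choose a large integer $q$ and a small rational $\theta\in(0,1/2]$ so that
$$\gamma:=\frac\theta q\Big(\big(1-\tfrac4q\big)g-1-2\theta B^2\Big)>0 .$$

The physical tree is a root above $q$ copies of $P$, called *cells*. It has depth $H+1$, and its numbers $N$ of nodes and $m$ of leaves are constants. Define two more constants,
$$W=\lceil2\lambda Q/(\varepsilon\gamma)\rceil,\qquad F=2mW .$$
There are $F$ phases of $S$ rounds each. The phase length $S$, the target load $U$ and the number of resource types $K$ are
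$$S=\lceil 2\ln(|\varphi|V)/\lambda\rceil,\qquad U=QS/\varepsilon,$$
$$K=\big\lceil2^Fe^{\lambda(1+\varepsilon)U}(VFS\ln N+S)\big\rceil .$$
All of these are polynomial in $|\varphi|$. Since $\lambda\varepsilon U\ge\lambda S\ge2\ln V$, for large $|\varphi|$ we have
$$\ln R\le\lambda(1+\varepsilon)U+\ln V+O(\ln S)\le\lambda(1+2\varepsilon)U. \tag{5}$$

Only the resources $(n,k)$ at physical leaves are used. Each of them *enrolls* in each phase with probability $1/2$. A round proceeds as follows, with all random choices independent.

1. Each resource $(n,k)$ tosses a coin with success probability $\theta$ and draws a probe for $n$. It is *examined* if it is enrolled, has not retired, and its coin succeeds.
2. A copy of $T$ arrives. Its depth-$j$ nodes are allowed only at physical depth $j+1$. An application leaf's cost on an examined resource is its multiplicity in that resource's probe. All other allowed costs are zero.
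3. A uniformly random *hidden cell* is chosen. Its examined resources *retire* permanently.

The sequence does not depend on the algorithm. Every placement of finite cost is a level placement inside one cell.

If $\varphi$ is satisfiable, then $\mathrm{OPT}\le1$. Indeed, place each application in its round's hidden cell, using the first part of Proposition 5. A resource then receives one unit in the round in which it retires, and nothing in any other round.

**Proposition 6 (Forced Load).** *If $\varphi$ is unsatisfiable, every online algorithm reaches maximum load at least $U$ with probability $1-o(1)$ as $|\varphi|\to\infty$.*

*Proof.* We may assume that all placements have finite cost. Call a round *matched* if its application is placed in the hidden cell. Given the past, this has probability $1/q$. Hence, with probability $1-o(1)$, at most a $2/q$ fraction of all rounds are matched.

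Fix the hidden cells and any sequence of placements with this property. The enrollments, coins and probes remain random. Call a phase *good* if at most a $4/q$ fraction of its rounds are matched. At least $F/2=mW$ phases are good.

*One good phase.* Consider a resource at leaf $n$ that is enrolled and has not retired before the phase. Let $I_n$ indicate that it survives the phase, and let $Y_n$ be the load it receives during the phase. Then $I_ne^{\lambda Y_n}$ is a product of independent factors, one for each round. The expectation of a factor is:

- $1-\theta$, if $n$ is in the hidden cell;
- $1+\theta(\mathbb Ee^{\lambda Z_n}-1)$, if $n$ is in the chosen cell and the round is unmatched;
- $1$, otherwise.

We use $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$. Averaging over all $m$ leaves and applying Proposition 5 gives
$$\mathbb E_n\ln\mathbb E\big[I_ne^{\lambda Y_n}\big]\ge\frac Sq\Big(\big(1-\tfrac4q\big)\theta g-\theta-\theta^2-\theta^2B^2\Big)\ge\gamma S .$$
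So some leaf $n$ has $\mathbb E[I_ne^{\lambda Y_n}]\ge e^{\gamma S}$. We say that this leaf *wins* the phase.

The load $Y_n$ is an integer in $[0,QS]$. For large $S$, some value $u$ therefore satisfies
$$\Pr[I_n=1,\ Y_n=u]\ge\frac{e^{\gamma S-\lambda u}}{QS+1}\ge e^{\gamma S/2-\lambda u}. \tag{6}$$
Since a probability is at most 1, we also have $u\ge\gamma S/(2\lambda)$.

*Several phases.* Some leaf $n$ wins at least $W$ phases. By the choice of $W$, their values $u$ sum to at least $U$. Select these phases in order until the sum first reaches $U$. The sum is then at most $U+QS=(1+\varepsilon)U$.

A resource at $n$ enrolls in exactly the selected phases with probability $2^{-F}$. In that case, it cannot retire in any other phase. Multiplying (6) over the selected phases shows that it reaches load $U$ with probability at least $2^{-F}e^{-\lambda(1+\varepsilon)U}$.

*All placements.* The $K$ resources at $n$ are independent. The probability that none reaches $U$ is thus at most $N^{-VFS}e^{-S}$. There are at most $N^{VFS}$ sequences of placements. With probability at least $1-e^{-S}$, therefore, every sequence with at most a $2/q$ fraction of matched rounds has maximum load at least $U$. The algorithm produces such a sequence with probability $1-o(1)$. ∎

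### D. Completing the Proof of Theorem 1

Suppose a polynomial-time algorithm is $(c\ln R)$-competitive for large $R$. Given $\varphi$, generate the sequence, run the algorithm, and test whether its maximum load reaches $U$.

If $\varphi$ is satisfiable, Markov's inequality and (5) bound the probability of this event by $c\lambda(1+2\varepsilon)$. By (4), this is a constant smaller than 1. If $\varphi$ is unsatisfiable, the probability is $1-o(1)$. A constant number of repetitions decides satisfiability with bounded error. This proves part 2(b).

For part 2(a), attach a path of $K$ new nodes below every physical leaf, and a chain of $K$ new nodes below every application leaf. Keep the depth restriction, so that each placement extends in exactly one way. Move the type-$k$ cost of an application leaf on a physical leaf to their respective $k$th new nodes. The resulting instance is equivalent and has one resource type. No junction node is added, and $R$ changes by a constant factor, so (5) still holds.

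For $H=0$, both conclusions of Proposition 5 hold without a formula. The sequence then has $\mathrm{OPT}\le1$ and forces expected load $(1-o(1))U$ on every algorithm, whatever its running time. By (4) and (5), this exceeds $c\ln R$. These instances are admissible for every $H$, which proves the lower bound in part 3. ∎

**Corollary 1.** *Fix $H\ge1$ and $c<c_{H-1}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm is $(c\ln N)$-competitive for all large $N$, even with $K=1$, zero link costs and physical depth $H+1$.*

*Proof.* Use the construction for $H-1$, and attach stars in place of the paths and chains. Allow the $k$th new child of an application leaf only on the $k$th new children of physical leaves. This adds one junction level and one physical level. ∎

## VI. Discussion

**Is the Cycle-Free Restriction Needed?** The same constants govern the less restricted problem when junction depth is replaced by ordinary depth, measured in edges.

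**Corollary 2.** *Fix $D$. Consider application trees of depth at most $D$ on an arbitrary physical graph, with the costs of Section II, unrestricted placements, and a single route chosen for each edge. A deterministic polynomial-time algorithm has ratio $(c_D+o(1))\ln R$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has a smaller leading constant.*

*Proof.* Treat every non-leaf as a junction node. A piece of height zero is now an edge with both ends placed, or a leaf with its parent edge. Its placements are simple paths in the network, followed in the second case by a sink arc carrying the load on the leaf's host.

The arcs of a simple path use disjoint resources, so we again delete overloaded arcs and use unit flows. Discarding flow cycles only lowers the mean. Propositions 1–3 now apply with $H=D$.

For the lower bound, use the instances of part 2(b). Give each application edge infinite cost on all links except those between the two physical levels of its endpoints. This forces every placement of finite cost to be cycle-free. ∎

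**Is the LP Needed?** A recursive greedy rule like that of [1] already achieves the right order. For each host of the topmost junction node, add the fixed load and place the remaining branches recursively, one after another. After each part $z$, update $w_r\leftarrow w_re^{\lambda z_r}$, with $J$ scaled to 1. Keep the host with the smallest total weight increase. Chains are solved exactly as in [1], which gives (2) with $\kappa_0=e^\lambda-1$.

Consider the host used by a placement $z^*\le1$. Let $w'$ be the final weights for this host and $\Delta$ their total increase. By induction,
$$\Delta\le\kappa_{h-1}\langle w',z^*\rangle\le\kappa_{h-1}\big(\langle w,z^*\rangle+\Delta\big).$$
Thus (2) holds with $1/\kappa_h=1/\kappa_{h-1}-1$, provided $\kappa_{h-1}<1$. Choose $\lambda$ so that $1/\kappa_0=H+1/(1-\varepsilon)$. Proposition 3 then gives a ratio of at most $(H+\frac32+o(1))\ln R$.

**Where Does the Loss Come From?** Neither limit alone explains the constant $c_H$. Without a time limit, the constant is $c_0$.

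If all applications are known in advance, we can guess $\mathrm{OPT}$ within a factor of two and solve their LPs jointly, requiring the scaled means to sum to at most 1. Independent rounding and Proposition 1 give $\mathbb Ee^{\lambda Z_r}\le e^{g_H(\lambda)}$. The offline ratio is therefore at most $2(\ln R+g_H(\lambda))/\lambda$. For fixed $H$, this is $o(\log R)$ if $\lambda$ grows slowly enough. The additional $(c_H-c_0)\ln R$ arises only when an algorithm must be both online and efficient.

## VII. Conclusions

For every fixed $H$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the optimal polynomial-time competitive ratio for cycle-free tree placement has leading term $c_H\ln R$. This answers the tightness question of [1] in the regime where its algorithm runs in polynomial time. A deterministic algorithm attains the bound, and randomization does not improve it.

When $K=1$ and the physical depth is $H+1$, our results place the constant between $c_{H-1}$ and $c_H$ but do not determine it. They also leave open what polynomial time can achieve when $H$ grows with the input.

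## Appendix: Proof of Proposition 4

Choose $\Lambda,\Lambda'\ge1$, depending only on $s$ and $B$, such that
$$(1+B)^{u/B}\ge1+e^su\quad\text{for }u>\Lambda,$$
$$(1+\Lambda)^{u/\Lambda}\ge e^s(1+u)\quad\text{for }u>\Lambda' .$$
We also use $1+t\ge(1+C)^{t/C}$ for $0\le t\le C$, which follows from concavity of the logarithm.

For an edge $e=(x,y)$, put $u_{e,\sigma}=\sum_{\ell:\rho_e(\ell)=\sigma}a_{x,\ell}$. The product of $1+a_{x,\ell}$ over the same labels is at least $1+u_{e,\sigma}$. When $u_{e,\sigma}>\Lambda$, it is at least $1+e^su_{e,\sigma}$. Averaging over the edges at $y$, define
$$\alpha_{y,\sigma}=\mathbb E\big[u_{e,\sigma}\mathbf 1\{u_{e,\sigma}\le\Lambda\}\mid y\big],\qquad
\beta_{y,\sigma}=\mathbb E\big[u_{e,\sigma}\mathbf 1\{u_{e,\sigma}>\Lambda\}\mid y\big].$$
Let $\alpha_y$ and $\beta_y$ be their sums over $\sigma$, so that $\mathbb E_y(\alpha_y+\beta_y)=\mu$. Let $M_y=\max_\sigma\alpha_{y,\sigma}$.

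Given $y$, the edges chosen for different $\sigma$ are independent. The conditional expectation of the product in (3) is therefore at least
$$\prod_\sigma(1+\alpha_{y,\sigma}+e^s\beta_{y,\sigma})\ge\prod_\sigma(1+\alpha_{y,\sigma})+e^s\beta_y. \tag{7}$$

We claim that
$$\prod_\sigma(1+\alpha_{y,\sigma})\ge e^s\big(1-s+\alpha_y-\Lambda'M_y\big). \tag{8}$$
If $\alpha_y>\Lambda'$, the left side is at least $(1+\Lambda)^{\alpha_y/\Lambda}\ge e^s(1+\alpha_y)$. Otherwise, $\sum_\sigma\alpha_{y,\sigma}^2\le\Lambda'M_y$, so the left side is at least $\exp(\alpha_y-\Lambda'M_y)$. The tangent inequality $e^t\ge e^s(1-s+t)$ then gives (8).

It remains to bound $\mathbb E_yM_y$. Label each $y$ with a maximizer $\sigma_y$ of $\alpha_{y,\sigma}$. Then
$$\mathbb E_yM_y=\mathbb E_{e=(x,y)}\big[u_{e,\sigma_y}\mathbf 1\{u_{e,\sigma_y}\le\Lambda\}\big].$$
Put $A_x=\sum_\ell a_{x,\ell}$. By Markov's inequality, the edges with $A_x>\eta^{-1/2}$ have probability at most $\mu\sqrt\eta$. They contribute at most $\Lambda\mu\sqrt\eta$.

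For the other edges, give each $x$ the label $\ell$ with probability $a_{x,\ell}/A_x$, choosing arbitrarily if $A_x=0$. An edge with $A_x\le\eta^{-1/2}$ is then satisfied with probability at least $\sqrt\eta\,u_{e,\sigma_y}$. No labeling satisfies more than an $\eta$ fraction of the edges, so these edges contribute at most $\sqrt\eta$.

Thus $\mathbb E_yM_y\le\Lambda\sqrt\eta\,(1+\mu)$. Averaging (7) and (8) over $y$ proves (3) whenever $e^s\Lambda\Lambda'\sqrt\eta\le\delta$. This condition does not involve $L$ or $L'$. ∎
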